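\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\Large\bf Pairwise Gossip for Convex Consensus Optimization in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise Equalizing (PE) is a gossip algorithm without stepsizes that minimizes a sum of strictly convex, differentiable functions of one variable, provided the links used infinitely often connect the network. This paper determines how far that result extends. We prove that PE converges in every dimension, with nonsmooth functions and private constraints, if each function is {\em round}, a condition at infinity that is automatic in one dimension and allows linear growth. The condition is sharp: after an affine term and an arbitrarily small uniform perturbation are added, any differentiable, strictly convex function on $\R^n$ that is not round makes PE diverge in a network whose other functions are round. In particular, the scalar hypotheses do not suffice in the plane. We also introduce {\em Pairwise Cutting} (PC), a deterministic gossip algorithm that, under the same connectivity and with slowly growing memory, needs neither strict convexity nor local minimizers.
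\end{abstract}

\section{Introduction}\label{sec:intro}

Let each node $i$ of an $N$-node network hold a convex function $f_i$ on $\R^n$, and let the nodes, talking two at a time, search for a point
\begin{align}
x^*\in\argmin_{x\in\R^n}F(x),\qquad F=\sum_{i=1}^Nf_i.\label{eq:prob}
\end{align}
The nodes may have no control over who talks when. Links may disappear for good, and parts of the network may be cut off for longer and longer periods.

For $n=1$, Lu, Tang, Regier, and Bow \cite{LTRB} solved this problem with {\em Pairwise Equalizing} (PE), in which two nodes move to a common point while preserving the sum of their derivatives. Their main theorem states that PE converges if each $f_i$ is strictly convex, is continuously differentiable, and has a minimizer, and if the links used infinitely often form a connected graph. Related methods for $n>1$ include zero-gradient-sum dynamics \cite{LT}, Fenchel dual gradient methods \cite{WL}, and distributed Dykstra splitting \cite{Pang}. PE is also a method of Bregman projections, or of dual block ascent, so the theory of such methods under an arbitrary order of updates \cite{CR,BB,Kiwiel} bears on it.

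Each of these results, as well as the standard ones for general convex functions, is subject to at least one of three restrictions:
\begin{enumerate}
\renewcommand{\theenumi}{L\arabic{enumi}}\itemsep0pt
\item {\em Dimension}: The proof in \cite{LTRB} sorts the estimates on the line and uses the fact that their convex hull cannot grow. Neither step is available when $n>1$.
\item {\em Curvature and growth}: The convergence theorems of \cite{LT,WL,Pang} assume strong convexity. Among them, \cite{WL} is closest to this work, since it allows nonsmooth functions, constraints, and the connectivity of \cite{LTRB}. The theorems of \cite{CR,BB,Kiwiel} assume less, but they require Bregman distances with bounded level sets. For PE this is a growth condition on {\em every} $f_i$. It already fails for $\sqrt{1+x^2}$, so these theorems do not contain that of \cite{LTRB}.
\item {\em Regular communication}: Methods for merely convex functions typically assume bounded intercommunication intervals \cite{NO} or randomly sampled links \cite{EFCC}. Pairwise dual ascent can stall on such functions \cite[Example~3.1]{Pang}.
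\end{enumerate}

In this paper, we first identify the property that makes PE converge, which we call {\em roundness}. Theorem~\ref{thm:PE} shows that in any dimension, and without differentiability, either all estimates converge to $x^*$ or all of them tend to infinity. The second alternative is impossible if every $f_i$ is round. It is also impossible if a {\em single} $f_i$ meets the growth condition in L2. The main theorem of \cite{LTRB} is a special case, and so are problems beyond the reach of the results above, such as sums of smoothed Euclidean distances. Theorem~\ref{thm:div} gives a converse in every dimension $n\ge2$: any differentiable function that is not round is, up to an affine term, arbitrarily close to one that makes PE diverge. When the nodes know a feasible point, exchanging one additional scalar prevents this failure.

We then remove strict convexity with a second algorithm, {\em Pairwise Cutting} (PC). Theorem~\ref{thm:PC} shows that PC solves \eqref{eq:prob} for closed convex functions with a nonempty bounded solution set, under the connectivity of \cite{LTRB} and the usual constraint qualification. It uses no randomness, node identifiers, knowledge of $N$, or transmission of functions. It is thus free of L1--L3, at the price of a memory that grows without bound, although as slowly as one wishes.

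\section{Problem Formulation}\label{sec:prob}

Let $\V=\{1,\ldots,N\}$, $N\ge2$, be the set of nodes. At each time $k=1,2,\ldots$, one pair $u(k)\subset\V$ of neighbors gossips and the other nodes are idle. The sequence $(u(k))$ is unknown to the nodes. Node $i$ holds $f_i:\R^n\to\R\cup\{\infty\}$, where infinite values encode private constraints.

\begin{assumption}\label{asm:cvx}
Each $f_i$ is proper, lower semicontinuous, and convex, and the relative interiors of the sets $\dom f_i$ have a common point $x^\circ$.
\end{assumption}

The nodes need not know $x^\circ$. For PE, but not for PC, we also assume the following:

\begin{assumption}\label{asm:strict}
Each $f_i$ is strictly convex on $\dom f_i$ and has a minimizer $x_i^*$.
\end{assumption}

The functions of \cite{LTRB}, which are defined on a common open interval, satisfy both assumptions once they are replaced by their closures.

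If one nonempty sublevel set of a lower semicontinuous convex function is bounded, then all are \cite[Corollary~8.7.1]{Rock}. Hence, under Assumptions~\ref{asm:cvx} and~\ref{asm:strict}, the $f_i$'s and $F$ have compact sublevel sets, and $F$ has a unique minimizer $x^*$. Writing $\hat x_i(k)$ for the estimate of node $i$ after time $k$, we want
\begin{align}
\lim_{k\to\infty}\hat x_i(k)=x^*,\quad\forall i\in\V.\label{eq:goal}
\end{align}

\section{Pairwise Equalizing}\label{sec:PE}

In this section, we state PE for nonsmooth functions on $\R^n$ and determine when it achieves \eqref{eq:goal}.

Besides its estimate, node $i$ stores a vector $y_i(k)$. These vectors obey the conservation condition of \cite{LTRB}, with subgradients in place of derivatives:
\begin{align}
y_i(k)\in\partial f_i(\hat x_i(k))\quad\forall i\in\V,\qquad\sum_{i\in\V}y_i(k)=0.\label{eq:cons}
\end{align}

\begin{algorithm}[Pairwise Equalizing]\label{alg:PE}\ \\
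{\em Initialization}:
\begin{enumerate}\itemsep0pt
\item Every node $i$ sets $\hat x_i\leftarrow x_i^*$ and $y_i\leftarrow0$.
\end{enumerate}
{\em Operation}: When nodes $i$ and $j$ gossip:
\begin{enumerate}\itemsep0pt\setcounter{enumi}{1}
\item They compute the minimizer $z$ of $f_i+f_j-\ip{y_i+y_j}{\cdot}$ and set $\hat x_i\leftarrow z$ and $\hat x_j\leftarrow z$.
\item They replace $(y_i,y_j)$ by any pair in $\partial f_i(z)\times\partial f_j(z)$ having the same sum.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

For differentiable functions, $z$ is the unique solution of
\begin{align}
\nabla f_i(z)+\nabla f_j(z)=\nabla f_i(\hat x_i)+\nabla f_j(\hat x_j),\label{eq:smooth}
\end{align}
which is the update of \cite{LTRB}. To analyze the algorithm, define the nonnegative {\em gap functions}
\begin{align}
D_i^k(x)=f_i(x)-f_i(\hat x_i(k))-\ip{y_i(k)}{x-\hat x_i(k)}.\label{eq:D}
\end{align}
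The Lyapunov function of \cite{LTRB} is $V(k)=\sum_{i\in\V}D_i^k(x^*)$. We shall use the fact that the sum of the gaps drops by the same amount at every point, and not just at $x^*$:

\begin{proposition}\label{pro:drop}
Under Assumptions~\ref{asm:cvx} and~\ref{asm:strict}, PE is well-defined and satisfies \eqref{eq:cons} and
\begin{align}
\sum_{i\in u(k)}D_i^k=\sum_{i\in u(k)}D_i^{k-1}-\Delta(k),\quad\text{with a constant }\Delta(k)\ge0.\label{eq:drop}
\end{align}
If $z$ is the point computed at time $k$, then $\Delta(k)=\sum_{i\in u(k)}D_i^{k-1}(z)$.
\end{proposition}

\begin{proof}
Suppose \eqref{eq:cons} holds at time $k-1$, and let $u(k)=\{i,j\}$. Each gap function vanishes at exactly one point, so its sublevel sets are compact. Thus the proper, strictly convex function $D_i^{k-1}+D_j^{k-1}$ has a unique minimizer, which is the $z$ of Step~2. By Assumption~\ref{asm:cvx}, $\partial(f_i+f_j)=\partial f_i+\partial f_j$ \cite[Theorem~23.8]{Rock}, so Step~3 is possible and preserves \eqref{eq:cons}. Since $y_i+y_j$ is unchanged, the two sums in \eqref{eq:drop} differ by a constant. Evaluating them at $z$ gives its value.
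\end{proof}

A bound on $V$ does not bound the estimates, because the graph of $f_i$ may stay close to a hyperplane along a whole ray. What matters is how many directions such rays can have.

\begin{definition}
Let $f$ be proper, lower semicontinuous, and convex, and let $\ell\le f$ be affine. A unit vector $v$ is an {\em escape direction} of $(f,\ell)$ if $f-\ell$ is bounded on some ray $\{x+tv:t\ge0\}$. The function $f$ is {\em round} if $(f,\ell)$ has at most one escape direction for every affine $\ell\le f$. It is {\em confining} if $(f,\ell)$ never has one.
\end{definition}

Recall that the recession function $f^\infty(v)=\sup_{t>0}(f(x+tv)-f(x))/t$ does not depend on $x\in\dom f$, and that the supremum is also the limit as $t\to\infty$ \cite[Theorem~8.5]{Rock}. Therefore,
\begin{align}
v\text{ is an escape direction of }(f,\ell)\iff f^\infty(v)=\ip{\nabla\ell}{v},\label{eq:esc}
\end{align}
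in which case $f-\ell$ is non-increasing along every ray in direction $v$. Geometrically, escape directions are outer normals to the domain of the conjugate $f^*$. Thus $f$ is confining when $\dom f^*$ is open, as assumed in \cite{BB}, and round when no point of $\dom f^*$ is a corner.

Functions with superlinear growth or a bounded domain are confining. Every strictly convex function on $\R$ is round, since $f-\ell$ would be constant if both directions were escape directions. For an injective matrix $A$, the function $\sqrt{1+\|Ax-b\|^2}$ is not confining, but it is round because its recession function $\|Av\|$ is a strictly convex norm. In contrast, $\sum_{l=1}^n\sqrt{1+x_l^2}$ is not round for $n\ge2$, as the minorant $\sum_lx_l$ shows.

Our only requirement on the gossiping pattern is that of \cite{Tsi,LTRB}:

\begin{assumption}\label{asm:conn}
The pairs that occur infinitely often in $(u(k))$ form a connected graph on $\V$.
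\end{assumption}

The following theorem is the main result of the paper:

\begin{theorem}\label{thm:PE}
Let PE run under Assumptions~\ref{asm:cvx}--\ref{asm:conn}. Then either $V(k)\to0$ and \eqref{eq:goal} holds, or $\|\hat x_i(k)\|\to\infty$ for every $i\in\V$. The first alternative holds in each of the following cases:
\begin{enumerate}\itemsep0pt
\item[(a)] every $f_i$ is round;
\item[(b)] at least one $f_i$ is confining.
\end{enumerate}
The same is true from any initial state satisfying \eqref{eq:cons}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:PE}.
\end{proof}

The next theorem shows that the second alternative does occur, and that (a) cannot be relaxed even at one node:

\begin{theorem}\label{thm:div}
Call a function on $\R^n$ {\em admissible} if it is real-valued, strictly convex, and continuously differentiable, and has a minimizer.
\begin{enumerate}\itemsep0pt
\item[(a)] Let $f$ be admissible and not round, and let $\varepsilon>0$. There are admissible $f_1,\ldots,f_7$ and an affine function $a$, with $\sup|f_4-f-a|\le\varepsilon$ and $f_i$ round for $i\ne4$, such that $\|\hat x_i(k)\|\to\infty$ for all $i$ when PE follows the periodic pattern
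\[\{1,2\},\ \{2,3\},\ \{3,4\},\ \{7,6\},\ \{6,5\},\ \{5,4\}.\]
\item[(b)] There are admissible $f_1,f_2,f_3$ on $\R^3$ such that $\|\hat x_i(k)\|\to\infty$ for all $i$ under {\em every} pattern that consists of the links $\{1,2\}$ and $\{2,3\}$ and satisfies Assumption~\ref{asm:conn}.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

Theorems~\ref{thm:PE} and~\ref{thm:div} have three consequences. First, the hypotheses of \cite{LTRB} guarantee convergence of PE on $\R^n$ if and only if $n=1$. Second, choosing links at random does not help, by Theorem~\ref{thm:div}(b). Third, since adding affine or bounded terms does not affect roundness, we obtain a characterization: an admissible $f$ is round if and only if PE converges under Assumption~\ref{asm:conn} in every network of admissible functions in which one function differs from $f$ by such terms and the rest are round. We do not claim that every non-round $f$ causes divergence without being perturbed.

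When roundness fails, Theorem~\ref{thm:PE}(b) provides a remedy that costs one scalar per message:

\begin{corollary}
Suppose Assumptions~\ref{asm:cvx}--\ref{asm:conn} hold and the nodes know a common point $\xi\in\dom F$. Let node $i$ choose $R_i$ such that $f_i(x)\le f_i(\xi)$ implies $\|x\|\le R_i$, and run PE with the function $f_i(x)+\max\{\|x\|-R_i,0\}^2$. Before each gossip, let the two nodes adopt the larger of their radii, keep their $y_i$'s, and recompute their $\hat x_i$'s so that \eqref{eq:cons} holds for the new functions. Then \eqref{eq:goal} holds.
\end{corollary}

\begin{proof}
The penalized functions are strictly convex and grow superlinearly. Hence they are confining, and the recomputation is well-defined. After finitely many gossips all radii equal $R=\max_iR_i$. Since $F(x^*)\le F(\xi)$, some $i$ has $f_i(x^*)\le f_i(\xi)$, so $\|x^*\|\le R$. Thus $x^*$ also minimizes the penalized sum, and Theorem~\ref{thm:PE}(b) applies from that time on.
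\end{proof}

\section{Pairwise Cutting}\label{sec:PC}

PE relies on strict convexity, which excludes linear programs and least-squares problems with little data at each node. In this section, we drop Assumption~\ref{asm:strict} and suppose only that the set $X^*$ of minimizers of $F$ is nonempty and bounded.

A vanishing regularization suggests itself, but under Assumption~\ref{asm:conn} the nodes cannot tell how slowly it should vanish. We therefore let them work on several regularized problems at once. Fix unit vectors $v_1,v_2,\ldots$, put $c_r=2^rv_r$, and define {\em layer} $r$ by
\[f_{i,r}(x)=4^rf_i(x)+\tfrac12\|x-c_r\|^2,\qquad p_r=\argmin_x\sum_{i\in\V}f_{i,r}(x).\]
Since $N4^{-r}(c_r-p_r)\in\partial F(p_r)$, we have
\begin{align}
0\le F(p_r)-F(x)\le N4^{-r}\ip{c_r-p_r}{p_r-x},\quad\forall x\in X^*.\label{eq:cut}
\end{align}
Each layer thus supplies a linear inequality that is valid on $X^*$. Node $i$ approximates it using a vector $y_{i,r}$, from which it forms
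\[p_{i,r}=\argmin_x\,\{f_{i,r}(x)-\ip{y_{i,r}}{x}\},\qquad H_{i,r}=\{x:\ip{c_r-p_{i,r}}{x-p_{i,r}}\le1\}.\]
The newest layers may be far from convergence at all times, and a node cannot know which ones are. The following algorithm makes this harmless by accepting a layer only if it is consistent with all older ones:

\begin{algorithm}[Pairwise Cutting]\label{alg:PC}\ \\
{\em Initialization}:
\begin{enumerate}\itemsep0pt
\item Every node $i$ starts with $L_i=0$ layers and $\hat x_i=0$. Thereafter, $L_i$ is any non-decreasing, unbounded, integer-valued function of the number of its own gossips. A new layer $r$ starts with $y_{i,r}=0$.
\end{enumerate}
{\em Operation}: When nodes $i$ and $j$ gossip:
\begin{enumerate}\itemsep0pt\setcounter{enumi}{1}
\item For each $r\le\min\{L_i,L_j\}$, they exchange $p_{i,r}$ and $p_{j,r}$, form $d=p_{j,r}-p_{i,r}$, and set $y_{i,r}\leftarrow y_{i,r}+d/2$ and $y_{j,r}\leftarrow y_{j,r}-d/2$.
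\item Node $i$ finds the largest $M\in\{0,\ldots,L_i\}$ for which $\bigcap_{r\le M}H_{i,r}$ is nonempty, and sets $\hat x_i$ to the point of least norm in this intersection. Node $j$ does likewise.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

Within one layer, Step~2 is a Fenchel dual gradient step \cite{WL}. Separating the solution set by means of a proximal point is an idea used in \cite{SS}, and Step~3 is modeled on Lepski's rule in adaptive estimation \cite{Lep}. Their combination gives the following:

\begin{theorem}\label{thm:PC}
Let PC run under Assumptions~\ref{asm:cvx} and~\ref{asm:conn}.
\begin{enumerate}\itemsep0pt
\item[(a)] If $X^*=\{x^*\}$ and $(v_r)$ cycles through the $2n$ signed coordinate vectors, then \eqref{eq:goal} holds.
\item[(b)] If $X^*$ is nonempty and bounded and every unit vector is a cluster point of $(v_r)$, then the distance from $\hat x_i(k)$ to $X^*$ tends to zero for every $i\in\V$.
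\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:PC}.
\end{proof}

No constant in PC depends on the functions or the network, and node $i$ stores and sends $O(nL_i)$ numbers, whatever $N$ is. When $X^*$ has more than one point, the theorem does not assert that the nodes agree on one of them.

\section{Conclusion}

We have extended the convergence theorem for PE to nonsmooth, constrained problems in any dimension, and shown that roundness is the exact condition under which it survives affine and bounded perturbations. We have also shown, through PC, that the same connectivity suffices without strict convexity. The results are asymptotic, and we do not know whether a comparably simple algorithm with a fixed number of variables can replace PC.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:PE}}\label{app:PE}

We begin with two lemmas. The first abstracts the cut arguments of \cite{LTRB,WL}, so that they can be applied both at a finite point and at infinity.

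\begin{lemma}\label{lem:spread}
Suppose Assumption~\ref{asm:conn} holds. Let $a_i(k)\in[0,\infty]$ satisfy $a_i(k)=a_i(k-1)$ for $i\notin u(k)$ and $\sum_{i\in u(k)}a_i(k)\le\sum_{i\in u(k)}a_i(k-1)$. Suppose also that
\begin{enumerate}
\item[(P)] if $k_m\to\infty$, $u(k_m+1)=\{i,j\}$ for all $m$, and $a_i(k_m)\to0$, then $\liminf_ma_j(k_m)=0$.
\end{enumerate}
If $\liminf_ka_i(k)=0$ for some $i$, then $\sum_{i\in\V}a_i(k)\to0$.
\end{lemma}

\begin{proof}
Let $A\subset\V$ be a maximal nonempty set such that $\sum_{i\in A}a_i(k_m)\to0$ along some sequence $k_m\to\infty$. Suppose $A\ne\V$. Replace $k_m$ by the first $k\ge k_m$ for which $u(k+1)$ joins $A$ to its complement. This time exists by Assumption~\ref{asm:conn}, and the replacement does not increase the sum over $A$. Along a subsequence, $u(k_m+1)$ is a fixed pair $\{i,j\}$ with $i\in A$ and $j\notin A$. By (P), the set $A\cup\{j\}$ contradicts maximality. So $A=\V$, and the claim follows because the sum over $\V$ is non-increasing.
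\end{proof}

Let $P_i$ be the orthogonal projector onto the subspace parallel to the affine hull of $\dom f_i$, and put $\ell_i^k(x)=f_i(\hat x_i(k))+\ip{P_iy_i(k)}{x-\hat x_i(k)}$. Then $D_i^k=f_i-\ell_i^k$ on all of $\R^n$.

\begin{lemma}\label{lem:gap}
Let the $f_i$'s be strictly convex on their domains and satisfy Assumption~\ref{asm:cvx}. Consider any sequence of states that satisfies \eqref{eq:cons} and \eqref{eq:drop} and leaves idle nodes unchanged. Then $\Delta(k)\to0$, and the coefficients of the $\ell_i^k$'s are bounded. Moreover, for any node $i$, times $k_m$, and points $z_m$ with $D_i^{k_m}(z_m)\to0$:
\begin{enumerate}\itemsep0pt
\item[(i)] for every $\bar x\in\R^n$, $z_m\to\bar x$ if and only if $D_i^{k_m}(\bar x)\to0$;
\item[(ii)] if $\|z_m\|\to\infty$, $z_m/\|z_m\|\to v$, and $\ell_i^{k_m}\to\bar\ell$, then $v$ is an escape direction of $(f_i,\bar\ell)$.
\end{enumerate}
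\end{lemma}

\begin{proof}
Let $C=\sum_iD_i^0(x^\circ)$. By \eqref{eq:drop}, $\sum_k\Delta(k)\le C$ and $0\le D_i^k(x^\circ)\le C$. So $\Delta(k)\to0$ and $\ell_i^k(x^\circ)$ is bounded. Now $\ell_i^k\le f_i$, and $f_i$ is bounded near $x^\circ$ in the affine hull of its domain. Hence the slopes $P_iy_i(k)$ are bounded too. Below, write $D_m=D_i^{k_m}$ and $\ell_m=\ell_i^{k_m}$.

(i) Suppose $z_m\to\bar x$. Then $f_i(z_m)=\ell_m(\bar x)+o(1)$. By lower semicontinuity, $f_i(\bar x)\le\liminf\ell_m(\bar x)<\infty$, and so $D_m(\bar x)\to0$.

Conversely, suppose $D_m(\bar x)\to0$ but $\|z_m-\bar x\|\ge\delta>0$ along a subsequence. Let $w_m$ be the point of the segment $[\bar x,z_m]$ at distance $\delta$ from $\bar x$. By convexity, $D_m(w_m)\to0$. Along a further subsequence $w_m\to\bar w\ne\bar x$, and then $D_m(\bar w)\to0$ by the first part. This contradicts strict convexity, because
\[f_i(\bar x)+f_i(\bar w)-2f_i\bigl(\tfrac{\bar x+\bar w}2\bigr)=D_m(\bar x)+D_m(\bar w)-2D_m\bigl(\tfrac{\bar x+\bar w}2\bigr)\le D_m(\bar x)+D_m(\bar w)\to0.\]

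(ii) Clearly $\bar\ell\le f_i$. Fix $t\ge0$. For large $m$, the point $w_m=x^\circ+t(z_m-x^\circ)/\|z_m\|$ lies on $[x^\circ,z_m]$, so $\limsup D_m(w_m)\le C$. Since $w_m\to x^\circ+tv$, lower semicontinuity gives $(f_i-\bar\ell)(x^\circ+tv)\le C$.
\end{proof}

We now prove the theorem. If $k_m\to\infty$ and $u(k_m+1)=\{i,j\}$, then by Proposition~\ref{pro:drop} and Lemma~\ref{lem:gap} the new common points $z_m=\hat x_i(k_m+1)$ satisfy
\begin{align}
D_i^{k_m}(z_m)+D_j^{k_m}(z_m)=\Delta(k_m+1)\to0.\label{eq:meet}
\end{align}

{\em The dichotomy.} Suppose the estimates of some node have a cluster point $\bar x$. Put $a_i(k)=D_i^k(\bar x)$. Since $D_i^k(\hat x_i(k))=0$, Lemma~\ref{lem:gap}(i) gives $\liminf_ka_i(k)=0$ for that node. In the situation of (P), \eqref{eq:meet} and Lemma~\ref{lem:gap}(i) at node $i$ give $z_m\to\bar x$. The same lemma at node $j$ then gives $a_j(k_m)\to0$. Thus Lemma~\ref{lem:spread} yields
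\begin{align}
\sum_{i\in\V}D_i^k(\bar x)\to0.\label{eq:sumzero}
\end{align}
In particular, $\bar x\in\dom F$. By \eqref{eq:cons}, $F(x)-F(\bar x)=\sum_iD_i^k(x)-\sum_iD_i^k(\bar x)\ge-\sum_iD_i^k(\bar x)$ for all $x$ and $k$. Hence $\bar x=x^*$ and $V(k)\to0$. Lemma~\ref{lem:gap}(i), applied to the points $\hat x_i(k)$, gives \eqref{eq:goal}.

{\em Cases (a) and (b).} Suppose $\|\hat x_i(k)\|\to\infty$ for every $i$. For any fixed $i$, there is a subsequence along which $\ell_i^k\to\bar\ell$ and $\hat x_i(k)/\|\hat x_i(k)\|\to v$. By Lemma~\ref{lem:gap}(ii), $v$ is an escape direction of $(f_i,\bar\ell)$. So no $f_i$ is confining, which settles (b).

For (a), take the $v$ just found for node $1$, and put
\[a_i(k)=f_i^\infty(v)-\ip{y_i(k)}{v}=f_i^\infty(v)-\ip{\nabla\ell_i^k}{v}.\]
The two expressions agree because $P_iv=v$ whenever $f_i^\infty(v)<\infty$. We have $a_i(k)\ge D_i^k(\hat x_i(k)+v)>0$, and a gossip preserves the sum of the two $a_i$'s involved. Thus $\sum_ia_i(k)$ is a constant in $(0,\infty]$. Also, $\liminf_ka_1(k)=0$ by \eqref{eq:esc}.

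To verify (P), pass to a subsequence along which $\ell_i^{k_m}\to\bar\ell_i$, $\ell_j^{k_m}\to\bar\ell_j$, and $z_m/\|z_m\|\to w$. By \eqref{eq:meet} and Lemma~\ref{lem:gap}(ii), $w$ is an escape direction of both $(f_i,\bar\ell_i)$ and $(f_j,\bar\ell_j)$. Since $a_i(k_m)\to0$, \eqref{eq:esc} shows that $v$ is also an escape direction of $(f_i,\bar\ell_i)$. Roundness forces $w=v$, and then $a_j(k_m)\to0$ by \eqref{eq:esc}. Lemma~\ref{lem:spread} now gives $\sum_ia_i(k)\to0$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}

We prescribe a divergent trajectory and then interpolate convex functions through it, a strategy used for other algorithms in \cite{BP}. Equation \eqref{eq:smooth} and roundness are unaffected by adding affine functions and by affine changes of coordinates. It therefore suffices to find strictly convex $C^1$ functions $\phi_i$ for which the iteration \eqref{eq:smooth} diverges from {\em some} points $\xi_i$. Indeed, $f_i=\phi_i-\ip{\nabla\phi_i(\xi_i)}{\cdot}$ is then admissible with $x_i^*=\xi_i$.

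For $h>0$, let $\chi_h(s)=(s+h)^2/(4h)$ if $|s|\le h$ and $\chi_h(s)=\max\{s,0\}$ otherwise. Define the smoothed maximum $M_h(\alpha,\beta)=\alpha+\chi_h(\beta-\alpha)$. It exceeds $\max\{\alpha,\beta\}$ by an amount in $[0,h]$, which is zero when $|\alpha-\beta|\ge h$. It is convex, $C^1$, and non-decreasing in each argument, and it commutes with adding a constant to both arguments. Hence $M_h$ of two strictly convex $C^1$ functions is strictly convex and $C^1$.

\begin{lemma}\label{lem:interp}
Write $x=(t,z)\in\R^d\times\R^{n-d}$ in orthonormal coordinates, where $1\le d<n$, and let $E(t)=\sum_{l=1}^d\exp(-t_l)$. Fix $\mu>0$, $\rho\in(0,1)$, and a unit vector $e\in\R^{n-d}$. For $m$ in an infinite set of positive integers, let $x_m=(t^m,z_m)$ with $z_m=(-\rho)^me$, and let $g_m,\delta_m\in\R^n$. Suppose the first $d$ coordinates of $g_m$ are less than $-\|\delta_m\|$, and
\begin{align}
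E(t^m)+\|g_m\|(1+\|t^m\|)=o(\rho^{2m}).\label{eq:small}
\end{align}
Then there are $\bar\eta_m>0$ such that, for any choice of $\eta_m\in(0,\bar\eta_m]$, some strictly convex $C^1$ function $\phi:\R^n\to\R$ satisfies, for all large $m$,
\[\nabla\phi(x_m)=(0,\mu z_m)+g_m,\qquad\nabla\phi(x_m+\eta_m\delta_m)=(0,\mu z_m)+g_m+\delta_m.\]
If $d=1$, then $\phi$ is round.
\end{lemma}

\begin{proof}
Let $Q(x)=E(t)+\frac\mu2\|z\|^2$, $h_m=\rho^{3m}$, and
\[\ell_m(x)=Q(x_m)+2h_m+\ip{(0,\mu z_m)+g_m}{x-x_m}.\]
Choose $\bar\eta_m$ so that $\ell_m>Q+h_m$ on $[x_m,x_m+\bar\eta_m\delta_m]$. Choose $\epsilon_m>\|\delta_m\|$ such that the first $d$ coordinates of $g_m$ are less than $-\epsilon_m$. With $\lambda_m=\eta_m(\epsilon_m^2-\|\delta_m\|^2)^{1/2}$, set
\[Q_m(x)=\ell_m(x)+\epsilon_m\Bigl(\sqrt{\lambda_m^2+\|x-x_m\|^2}-\lambda_m\Bigr).\]
This function is strictly convex and $C^1$. At $x_m$ and $x_m+\eta_m\delta_m$, it exceeds $Q+h_m$ and has the required gradients.

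We claim that, for large $m$, the closed sets $S_m=\{Q_m\ge Q-h_m\}$ are disjoint and form a locally finite family. Since $\epsilon_m\le\|g_m\|$, \eqref{eq:small} shows that $Q_m\to0$ uniformly on compact sets. As $Q>0$, the family is locally finite.

For disjointness, fix $x$. Since $Q_m(x)\le\ell_m(x)+\epsilon_m\|x-x_m\|$, there is a vector $g=(-\sigma,\gamma)$ within $\epsilon_m$ of $g_m$ such that
\[Q_m(x)\le Q(x_m)+2h_m+\mu\ip{z_m}{z-z_m}+\ip{g}{x-x_m}.\]
Here $\|g\|\le2\|g_m\|$, and $\sigma\in(0,1]^d$ for large $m$, so that $E(t)+\ip{\sigma}{t}\ge0$. Therefore,
\begin{align*}
Q(x)-Q_m(x)&\ge\tfrac\mu2\|z-z_m\|^2-\ip{\gamma}{z-z_m}-E(t^m)-\ip{\sigma}{t^m}-2h_m\\
&\ge\tfrac\mu4\|z-z_m\|^2-o(\rho^{2m}),
\end{align*}
uniformly in $x$. For large $m$, it follows that $\|z-z_m\|<\frac12(1-\rho)\rho^m$ on $S_m$. Since $\|z_m-z_{m'}\|\ge(1-\rho)\rho^m$ for $m'>m$, the claim holds.

Discard finitely many $m$, and define $\phi=M_{h_m}(Q,Q_m)$ on $S_m$ and $\phi=Q$ elsewhere. Near any point, $\phi$ coincides with $Q$ or with a single $M_{h_m}(Q,Q_m)$, so it is strictly convex and $C^1$. It equals $Q_m$ near the two prescribed points. Finally, $\phi\ge Q$, so for $d=1$ the only possible escape direction is $(1,0)$.
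\end{proof}

In both constructions below, we put $\zeta_m=(-\rho)^m$ and $\mu_0=1/\rho-1$, so that
\begin{align}
\zeta_{m-1}+(1+\mu_0)\zeta_m=0.\label{eq:zeta}
\end{align}

{\em Proof of (a).} The construction has four steps.

{\em Step 1: the function of node 4.} Let $v\ne w$ be escape directions of $(f,\ell)$. Raise $\ell$ so that $\phi=f-\ell$ has infimum zero, and put $\epsilon=\varepsilon/4$. After a translation, $\phi<\epsilon$ on a ball $B$ about the origin, and hence on $B+tv$ and $B+tw$ for all $t\ge0$.

By strict convexity, the gradients of $\phi$ span $\R^n$, and each has a negative inner product with both $v$ and $w$. Take $n$ independent gradients and use their negatives as coordinate functionals. In these coordinates, $v$ and $w$ have positive entries. Moreover, the tangent inequalities and $\phi\ge0$ give
\begin{align}
\phi(x)+C\ge\max\{0,-x_1,\ldots,-x_n\}\label{eq:lower}
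\end{align}
for some constant $C$. Rescale $v$ and $w$ to unit length in the new coordinates, and let $c=\ip vw\in(0,1)$.

For $j\ge0$, define
\[X_{2j}=\Lambda^{2j}w,\qquad X_{2j+1}=\Lambda^{2j+1}v,\qquad b_{2j}=\theta^jw,\qquad b_{2j+1}=\theta^jv,\]
where $\Lambda>1$ is so large that each coordinate of $X_s$ strictly increases with $s$, and $\theta=\Lambda^{-3}$. We construct a separable function $\psi(x)=\sum_l\psi_l(x_l)$ with
\[\nabla\psi(X_s)=-\sum_{s'\ge s}b_{s'},\quad\forall s\ge0.\]
Interpolate each $\psi_l'$ linearly between these prescribed values, and extend it to the left so that it is bounded, continuous, and strictly increasing. Then $\psi_l'<0$, and $\psi_l'$ is integrable at $+\infty$ because $\theta\Lambda^2<1$. Put $\psi_l(t)=-\int_t^\infty\psi_l'$.

The function $\psi$ is positive, strictly convex, and $C^1$. By \eqref{eq:lower}, it is at most a constant multiple of $1+\phi$. Choose $\kappa>0$ with $\kappa\psi\le\phi+\epsilon$, and let
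\[\phi_4=M_\epsilon(\phi,\kappa\psi+2\epsilon).\]
Then $\phi\le\phi_4\le\phi+\varepsilon$, and $\nabla\phi_4=\kappa\nabla\psi$ on the open set $\{\phi<\epsilon\}$.

{\em Step 2: the trajectory of node 4.} Choose a positive integer $J$, and then $\rho\in(0,1)$, such that
\begin{align}
1+\theta\bigl((J+1)c-J\bigr)\le-7,\qquad\rho^{4(2J+1)}>1/\Lambda.\label{eq:J}
\end{align}
For the rest of part (a), $k$ counts {\em rounds}, that is, periods of six gossips. Round $k$ belongs to {\em stage} $j=\lfloor k/(2J+1)\rfloor$. Within a stage, the rounds are alternately called {\em ascending} and {\em descending}, the first and last being ascending. Fix unit vectors $e\perp v$ and $e'\perp w$. In round $k$, node 4 will meet node 3 at $p_k$ and then node 5 at $q_k$, where
\[p_k=X_{2j+1}+\zeta_{2k}e,\qquad q_k=\begin{cases}X_{2j+2}+\zeta_{2k}e',&\text{if round $k$ is ascending},\\X_{2j}+\zeta_{2k}e',&\text{if round $k$ is descending}.\end{cases}\]
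For large $k$ these points lie in $\{\phi<\epsilon\}$. Let $\delta_k=\nabla\phi_4(p_k)-\nabla\phi_4(q_{k-1})$ and $\delta_k'=\nabla\phi_4(q_k)-\nabla\phi_4(p_k)$. Within unit distance of $X_{2j}$, $X_{2j+1}$, and $X_{2j+2}$, the map $\nabla\psi$ has Lipschitz constant $O(\theta^j)$. Since $\zeta_{2k}\to0$,
\[(\delta_k,\delta_k')=\begin{cases}\kappa\theta^j(w,v)+o(\theta^j),&\text{if round $k$ is ascending},\\-\kappa\theta^j(v,w)+o(\theta^j),&\text{if round $k$ is descending}.\end{cases}\]

Put $g_k=\frac13\sum_{k'>k}\delta_{k'}$. Up to an error $o(\theta^j)$, the rest of stage $j$ contributes at most $\kappa\theta^j$ to $\ip{3g_k}{v}$, and each later stage $j'$ contributes $\kappa\theta^{j'}((J+1)c-J)<0$. By \eqref{eq:J}, $\ip{3g_k}{v}\le(-7+o(1))\kappa\theta^j$. Hence, for large $k$,
\begin{align}
\ip{g_k}{v}<-2\|\delta_k\|.\label{eq:sign}
\end{align}
Also, $t_k=\ip{p_k}{v}$ lies in $[\Lambda^{2j},\Lambda^{2j+2}]$, so \eqref{eq:J} gives
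\begin{align}
\exp(-t_k)+(\|g_k\|+\|\delta_k\|)(1+t_k)=O(\Lambda^{-j})=o(\rho^{4k}).\label{eq:decay}
\end{align}
The same computations give \eqref{eq:sign} and \eqref{eq:decay} with $w$, $q_k$, $\delta_k'$, and $g_k'=\frac13\sum_{k'>k}\delta_{k'}'$ in place of $v$, $p_k$, $\delta_k$, and $g_k$.

{\em Step 3: the other functions.} Let $s_k=t_kv+\zeta_{2k-1}e$ and $\tilde p_k=p_k+\eta_k\delta_k$. Apply Lemma~\ref{lem:interp} three times with $d=1$ and first axis $v$, assigning the index $2k-1$ to $s_k$ (with zero displacement) and the index $2k$ to $p_k$ (with displacement $\delta_k$). Take $\mu=1$ for nodes 1 and 3, and $\mu=\mu_0$ for node 2. By \eqref{eq:sign} and \eqref{eq:decay}, for sufficiently small $\eta_k>0$ we obtain round, strictly convex $C^1$ functions such that, for large $k$,
\begin{align*}
\nabla\phi_1(s_k)&=\zeta_{2k-1}e+g_k-\delta_k,\\
\nabla\phi_2(s_k)&=\mu_0\zeta_{2k-1}e+g_k+\tfrac53\delta_k,&\nabla\phi_2(\tilde p_k)&=\mu_0\zeta_{2k}e+g_k+\delta_k,\\
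\nabla\phi_3(p_k)&=\zeta_{2k}e+g_k,&\nabla\phi_3(\tilde p_k)&=\zeta_{2k}e+g_k+\delta_k.
\end{align*}
Construct $\phi_7,\phi_6,\phi_5$ in the same way from $w$, $e'$, $q_k$, $\delta_k'$, and $g_k'$.

{\em Step 4: verification.} Consider the following successive positions of nodes 1, 2, and 3:
\[(s_{k-1},\tilde p_{k-1},p_{k-1})\ \longrightarrow\ (s_k,s_k,p_{k-1})\ \longrightarrow\ (s_k,\tilde p_k,\tilde p_k).\]
By \eqref{eq:zeta} and $g_{k-1}=g_k+\delta_k/3$, the three gradients sum to $3g_k+\delta_k$ in each configuration. By \eqref{eq:smooth}, the two arrows are therefore the gossips $\{1,2\}$ and $\{2,3\}$. Next, moving node 3 from $\tilde p_k$ to $p_k$ changes its gradient by $-\delta_k$, while moving node 4 from $q_{k-1}$ to $p_k$ changes its gradient by $\delta_k$. This is the gossip $\{3,4\}$, and it leaves nodes 1, 2, and 3 at $(s_k,\tilde p_k,p_k)$. In the same way, the remaining three gossips advance nodes 7, 6, and 5 by one round and bring node 4 to $q_k$. Starting from a sufficiently late round, the iteration thus follows the prescribed points forever, and all of them tend to infinity.

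{\em Proof of (b).} Let $\rho=9/10$, $v=(1,2,0)/\sqrt5$, $w=(2,1,0)/\sqrt5$, and $e=(0,0,1)$. Put
\begin{align*}
x_m&=mv+\zeta_me,&g_m&=(3/4)^m(3,-2,0),&&\text{for odd }m,\\
x_m&=mw+\zeta_me,&g_m&=(3/4)^m(-2,3,0),&&\text{for even }m.
\end{align*}
Then $\ip{g_m}{v}<0$ for odd $m$, $\ip{g_m}{w}<0$ for even $m$, and the first two coordinates of $-g_m-g_{m-1}$ are always negative. Both $3/4$ and $\exp(-1/\sqrt5)$ are less than $\rho^2$, which gives \eqref{eq:small}. Apply Lemma~\ref{lem:interp} with zero displacements, using $d=1$ and axis $v$ for node 1, $d=1$ and axis $w$ for node 3, and $d=2$ for node 2. For large $m$, we obtain
\begin{gather*}
\nabla\phi_1(x_m)=\zeta_me+g_m\ \ (m\text{ odd}),\qquad\nabla\phi_3(x_m)=\zeta_me+g_m\ \ (m\text{ even}),\\
\nabla\phi_2(x_m)=\mu_0\zeta_me-g_m-g_{m-1}.
\end{gather*}
Let state $m$ be $(x_m,x_m,x_{m-1})$ for odd $m$ and $(x_{m-1},x_m,x_m)$ for even $m$. By \eqref{eq:zeta}, the gradients sum to zero in every state with $m$ large. Hence one of the two links leaves state $m$ unchanged, and the other takes it to state $m+1$. Both links are used infinitely often, so all estimates tend to infinity.\qed

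\subsection{Proof of Theorem~\ref{thm:PC}}\label{app:PC}

\begin{lemma}\label{lem:layer}
Under Assumptions~\ref{asm:cvx} and~\ref{asm:conn}, $p_{i,r}(k)\to p_r$ for every $i$ and $r$.
\end{lemma}

\begin{proof}
For constraint sets with a common interior point, this is essentially \cite[Theorem~1]{WL}. We derive it from Appendix~\ref{app:PE}. Every node gossips infinitely often, so from some time on all nodes have layer $r$ and every gossip updates it. From then on, \eqref{eq:cons} holds with $f_{i,r}$, $p_{i,r}$, and $y_{i,r}$ in place of $f_i$, $\hat x_i$, and $y_i$. The gap functions \eqref{eq:D} become
\[D_i^k(x)=f_{i,r}(x)-\ip{y_{i,r}(k)}{x}+f_{i,r}^*(y_{i,r}(k)).\]
Since $f_{i,r}$ is $1$-strongly convex, $\nabla f_{i,r}^*$ is $1$-Lipschitz, and $\nabla f_{i,r}^*(y_{i,r})=p_{i,r}$. Step~2 therefore changes $f_{i,r}^*(y_{i,r})+f_{j,r}^*(y_{j,r})$ by at most $-\frac12\|d\|^2+\frac14\|d\|^2$. So \eqref{eq:drop} holds with $\Delta(k)\ge\frac14\|d\|^2$, and Lemma~\ref{lem:gap} applies. In particular, $d\to0$ as $k\to\infty$.

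The points $p_{i,r}(k)$ are bounded, because $\frac12\|x^\circ-p_{i,r}(k)\|^2\le D_i^k(x^\circ)$. Let $\bar x$ be a cluster point for one node, and put $a_i(k)=D_i^k(\bar x)$. By Lemma~\ref{lem:gap}(i), $a_i(k_m)\to0$ if and only if $p_{i,r}(k_m)\to\bar x$. Together with $d\to0$, this gives (P), and Lemma~\ref{lem:spread} yields \eqref{eq:sumzero}. The argument following \eqref{eq:sumzero} shows that $\bar x=p_r$ and that every $p_{i,r}(k)$ converges to it.
\end{proof}

Fix $x^*\in X^*$. By \eqref{eq:cut},
\[F(p_r)-F(x^*)\le N4^{-r}\|c_r-x^*\|\,\|p_r-x^*\|=O(2^{-r})\|p_r-x^*\|.\]
Since $X^*$ is nonempty and bounded, $F$ has bounded sublevel sets, and convexity gives $F(x)\ge\alpha\|x\|-\beta$ for some $\alpha>0$ and $\beta$. Hence $(p_r)$ is bounded, $F(p_r)\to F(x^*)$, and all cluster points of $(p_r)$ lie in $X^*$.

Now fix $i$ and $r$. By \eqref{eq:cut} and Lemma~\ref{lem:layer}, for all large $k$ the point $x^*$ belongs to $H_{i,1},\ldots,H_{i,r}$. Step~3 then selects $M\ge r$, whatever the later layers contain. Thus
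\begin{align}
\ip{c_r-p_{i,r}(k)}{\hat x_i(k)-p_{i,r}(k)}\le1\quad\text{for all large }k.\label{eq:final}
\end{align}

Suppose $\|\hat x_i(k)\|\to\infty$ along a subsequence, with $\hat x_i(k)/\|\hat x_i(k)\|\to w$. Then \eqref{eq:final} gives $\ip{v_r-2^{-r}p_r}{w}\le0$ for every $r$. So $\ip vw\le0$ for every cluster point $v$ of $(v_r)$, which is impossible for a unit vector $w$ in either (a) or (b). Hence $(\hat x_i(k))$ is bounded.

Let $\bar x$ be any of its cluster points. By \eqref{eq:final}, $\ip{v_r-2^{-r}p_r}{\bar x-p_r}\le2^{-r}$ for every $r$. Letting $r\to\infty$ along subsequences, we obtain
\[\ip{v}{\bar x}\le\max_{x\in X^*}\ip vx\quad\text{for every cluster point $v$ of $(v_r)$}.\]
In case (a), this gives $\bar x=x^*$ coordinate by coordinate. In case (b), it gives $\bar x\in X^*$ because $X^*$ is closed and convex.\qed

\end{document}
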